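\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{Algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Past}{\mathbf{P}}
\newcommand{\mm}{\mathfrak{m}}

\title{Coordinate-free sparse decompositions of polynomial dynamical systems in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamical system that splits into small subsystems can be analyzed one subsystem at a time, but a nonlinear change of coordinates can hide the splitting completely. We give an algorithm that finds it. The input is a polynomial vector field with a non-resonant equilibrium and a degree bound $D$. Subsystems are factor maps of full rank at that equilibrium. For fixed degrees the algorithm runs in randomized polynomial time. It describes all polynomial subsystems of degree $D$, and it returns local algebraic coordinates in which all rational subsystems of degree $D$ can be read off the sparsity graph. The largest subsystem in the resulting decomposition is no larger than in any rational decomposition of degree $D$. The problem becomes NP-hard if resonances are allowed, or if one asks for an optimal decomposition that is itself polynomial of degree $D$. We also show that the algebraic subsystems of all degrees are governed by one intrinsic sparsity graph. For almost every sparse vector field this graph is the transitive closure of the visible one. Consequently, the subsystems of a generic network can be recovered globally, in polynomial time, after an unknown polynomial change of coordinates of bounded degree.
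\end{abstract}

\textbf{Keywords:} nonlinear systems, sparsity, decomposition, exact model reduction, factor systems, polynomial-time algorithms

\section{Introduction}

The cost of computing the region of attraction (ROA), the maximum positively invariant (MPI) set or the global attractor (GA) of a nonlinear system grows rapidly with the number of states. Building on \cite{Chen}, Schlosser and Korda \cite{SK} showed that these sets can be glued together exactly from their counterparts for \emph{subsystems}, which are groups of states that evolve on their own. The relevant dimension is then the size $\omega$ of the largest past in the sparsity graph of the vector field.

The number $\omega$ depends on the coordinates. A quadratic substitution can turn a system with $\omega=2$ into one whose sparsity graph is complete (Section~\ref{sec:examples}). A coordinate-free and computationally tractable version of the decomposition is posed as an open direction at the end of \cite{SK}. The natural definition appears in \cite[Section 4.3]{SK2}: a subsystem is a submersion that maps the system to another one. No way of computing such maps is given there.

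In this text we solve this problem for polynomial systems with a non-resonant equilibrium. Our contributions are the following. (i) We show that all algebraic subsystems become coordinate subsystems in one common chart, which defines an intrinsic sparsity graph (Theorem~\ref{thm:intrinsic}). (ii) We give a polynomial-time algorithm that finds all polynomial subsystems of a given degree and computes such a chart for all rational subsystems of that degree (Theorem~\ref{thm:main}). Nothing is assumed about the nonlinear terms or about the size of the subsystems. (iii) We show that two natural strengthenings of this result are NP-hard (Proposition~\ref{prop:hard}). (iv) We prove that a generic sparse vector field has no hidden algebraic subsystems of any degree (Theorem~\ref{thm:generic}), and we deduce that generic networks can be recovered from unknown polynomial coordinates (Corollary~\ref{cor:hidden}).

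The main result can be summarized as follows. One can compute in polynomial time coordinates in which the decomposition of \cite{SK} is at least as good as in every rational coordinate system of bounded degree.

In the literature on exact model reduction, subsystems are called lumpings. Linear lumpings are the common invariant subspaces of the Jacobians of the vector field, and there are efficient algorithms for them \cite{CLUE,DDP}. If outputs are prescribed, finding the smallest subsystem that contains them is an observability problem \cite{Sedoglavic,DPR}. In our problem no output is given. Nonlinear lumpings near an equilibrium are known to be generated by eigenfunctions of the Koopman operator \cite{LRT,SK2}; see \cite{Szalai,Buza} for the associated invariant foliations. Lemma~\ref{lem:type} below is a version of this fact. It leaves $2^n$ candidates, given by power series, and does not say which of them are algebraic. Testing a large candidate through its Taylor expansion involves exponentially many coefficients, and a direct ansatz leads to nonlinear equations in at least about $n^D$ unknowns. To our knowledge, no polynomial-time method was known even for $D=2$.

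We avoid the Taylor expansion by computing linear relations along the variational equation and then letting the initial point tend to the equilibrium. In the limit, the relations can be separated according to the eigendirections. The Wronskian argument that keeps the number of equations small comes from the computation of first integrals \cite{Pereira,BCCW,CC}. The passage from a local splitting to global factors resembles the factorization of linear differential operators in \cite{vH}. For the complete graph, Theorem~\ref{thm:generic} follows from a stronger theorem of Jaoui \cite{Jaoui}, from whom we take the idea of studying generic vector fields at a non-resonant equilibrium.

We treat continuous-time systems with exact data, and the equilibrium is part of the input. Factor maps that lose rank at the equilibrium are treated in Proposition~\ref{prop:singular}. For these our running time is polynomial only if their dimension is bounded.

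\subsection{Applications}

The algorithm can be used as a preprocessing step for the computation of the ROA, MPI set and GA (Section~\ref{sec:generic}). It also extends the search for exact reductions in \cite{DDP} from linear to polynomial macro-variables. Finally, Theorem~\ref{thm:generic} bears on the graphical approach to observability \cite{LSB,Joly}. In a generic network of degree at least three, \emph{every} algebraic sensor observes exactly the past of the states it depends on, even if the sensor is chosen with knowledge of the coefficients.

\section{Notation}

We write $[n]=\{1,\ldots,n\}$, $x_I=(x_i)_{i\in I}$ for $I\subset[n]$, and $e_j$ for the unit vectors. For $\alpha\in\N^n$ we put $|\alpha|=\sum_i\alpha_i$. The field $\K$ is $\Q$ or $\R$, and $\K[x]_D$ is the space of polynomials of degree at most $D$. The ring of formal power series is $\C[[x]]$ and its maximal ideal is $\mm$. Terms of order at least two are abbreviated by $O(2)$. The Jacobian of a map $\Pi$ is $\Pi'$.

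A \emph{Nash} function is a real analytic function that is algebraic over $\R(x)$. Nash maps are closed under composition and satisfy the implicit function theorem \cite{BCR}.

For a vector field $f$, the flow is $\varphi_t$ and $L$ is the Lie derivative. Thus $Lh=f\cdot\nabla h$ for a function $h$, and $L\sigma=(f\cdot\nabla)\sigma+\sigma f'$ for a one-form $\sigma$ written as a row vector.

As in \cite{SK}, the sparsity graph $G_f$ has an edge $(i,j)$ if $f_j$ depends on $x_i$. The \emph{past} of a node consists of the node and all nodes from which it can be reached. A union of pasts is called \emph{ancestral}. The states $x_I$ evolve on their own exactly when $I$ is ancestral. The size of the largest past in a graph $G$ is $\omega(G)$.

\section{Coordinate-free subsystem decomposition}

We consider
\[
\dot x=f(x),\qquad f\in\K[x]_d^{\,n},\qquad f(0)=0,
\]
and denote by $\lambda=(\lambda_1,\ldots,\lambda_n)$ the eigenvalues of $A=f'(0)$.

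\paragraph*{Subsystems}
The following is the local form of the factor systems of \cite{SK2}.

\begin{definition}[Subsystem]\label{def:sub}
A subsystem of dimension $m$ is an analytic germ $\Pi:(\R^n,0)\to(\R^m,0)$ such that $\Pi'(0)$ has rank $m$ and $L\Pi=g\circ\Pi$ for some analytic germ $g$. It is \emph{Nash} if its components are Nash functions, and \emph{polynomial of degree $D$} if they lie in $\K[x]_D$. It is \emph{rational of degree $D$} if each component has the form $p/q$ with $p,q\in\K[x]_D$ and $q(0)=1$. Two subsystems are \emph{equivalent} if they differ by a local analytic diffeomorphism of $\R^m$.
\end{definition}

\begin{definition}[Decomposition]
Finitely many subsystems form a decomposition if together they define an immersion at the origin. Its \emph{width} is the largest of their dimensions.
\end{definition}

No degree bound is imposed on $g$. For coordinate projections we recover the notions of \cite{SK}. We will use that an analytic germ $h$ is an analytic function of a submersion $\Pi$ if and only if $d\Pi_1\wedge\cdots\wedge d\Pi_m\wedge dh=0$. In particular, it suffices that $h$ is a formal power series in $\Pi$.

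\paragraph*{Types}
Unless stated otherwise, we make Poincar\'e's non-resonance assumption. It includes that the eigenvalues are distinct.

\begin{assumption}\label{ass:1}
For all $j\in[n]$ and $\alpha\in\N^n\setminus\{e_j\}$ we have $\alpha\cdot\lambda\neq\lambda_j$.
\end{assumption}

By Poincar\'e's formal linearization theorem \cite{IY}, there are $z_1,\ldots,z_n\in\mm$ with linearly independent linear parts $\ell_1,\ldots,\ell_n$ and $Lz_j=\lambda_jz_j$. Convergence plays no role below. Each $h\in\C[[x]]$ has an expansion $h=\sum_\alpha h_\alpha z^\alpha$, and $L$ multiplies $z^\alpha$ by $\alpha\cdot\lambda$. Hence
\begin{equation}\label{eq:unique}
Lh=\lambda_jh\quad\Longrightarrow\quad h\in\C z_j .
\end{equation}

After a linear change of coordinates over $\K$, the matrix $A$ is block diagonal, with one block for each irreducible factor of its characteristic polynomial. We call the corresponding index sets $b\subset[n]$ \emph{blocks}, and we number the eigenvalues so that block $b$ has the eigenvalues $\lambda_b$. If $S$ is a union of blocks, then $\ell_S$ and $x_S$ span the same complex space.

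\begin{lemma}\label{lem:type}
Let $\Pi:(\R^n,0)\to(\R^m,0)$ be an analytic submersion. Then $\Pi$ is a subsystem if and only if its components lie in $\C[[z_S]]$ for some $S\subset[n]$ with $|S|=m$. In that case $\C[[\Pi]]=\C[[z_S]]$.
\end{lemma}

\begin{proof}
If the components lie in $\C[[z_S]]$, the formal inverse function theorem gives $\C[[\Pi]]=\C[[z_S]]$. This ring is stable under $L$, so $\Pi$ is a subsystem.

Conversely, $L\Pi=g\circ\Pi$ gives $g(0)=0$ and $\Pi'(0)A=g'(0)\Pi'(0)$. Thus $g'(0)$ has the eigenvalues $\lambda_S$ for some $S$ with $|S|=m$, and $g$ satisfies Assumption~\ref{ass:1}. Let $w_j$, $j\in S$, be formal linearizing coordinates for $g$. By \eqref{eq:unique}, $w_j\circ\Pi\in\C z_j$. The coordinates of $\R^m$ are power series in $w_S$, so the components of $\Pi$ lie in $\C[[z_S]]$.
\end{proof}

We call $S$ the \emph{type} of $\Pi$. By the lemma, subsystems are equivalent if and only if they have the same type, and they form a decomposition if and only if their types cover $[n]$. If $\Pi'(0)$ has entries in $\K$, so does $g'(0)$, and $S$ is a union of blocks. Multiplying by a matrix over $\K$, we can then \emph{normalize} the subsystem so that $\Pi=x_S+O(2)$.

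\begin{remark}
If $A$ is Hurwitz, the series $z_j$ converge \cite{IY} and there is always an analytic decomposition of width at most two. It is in general transcendental, and finding it amounts to solving the system. This is why we ask for Nash subsystems, which have a finite description by polynomial equations.
\end{remark}

\subsection{The intrinsic sparsity graph}

Intersections of ancestral sets are ancestral. The next lemma is the coordinate-free counterpart. Its idea is to move a point along the fibres of each subsystem in turn until it reaches a fixed transversal.

\begin{lemma}\label{lem:intersect}
Let $\Pi^1,\ldots,\Pi^k$ be normalized Nash subsystems whose types $S_1,\ldots,S_k$ are unions of blocks, and let $T=\bigcap_lS_l$. For $j\notin T$ choose $l(j)$ with $j\notin S_{l(j)}$. Put $y^0=x$. The equations
\begin{equation}\label{eq:chain}
\begin{aligned}
\Pi^l(y^l)&=\Pi^l(y^{l-1}) &&(1\le l\le k),\\
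y^l_j&=y^{l-1}_j &&(1\le l\le k,\ j\notin S_l,\ l\ne l(j)),\\
y^k_j&=0 &&(j\notin T)
\end{aligned}
\end{equation}
determine $y^1,\ldots,y^k\in\R^n$ near the origin as Nash functions of $x$, and $x\mapsto y^k_T(x)$ is a normalized subsystem of type $T$.
\end{lemma}

\begin{proof}
The linearized equations decouple in the index $j$. For $j\in T$ they read $y^l_j=y^{l-1}_j$ for all $l$. For $j\notin T$, the equation with $l=l(j)$ is replaced by $y^k_j=0$. In both cases we have $k$ equations with a unique solution $y^1_j,\ldots,y^k_j$. The implicit function theorem gives a Nash solution with $y^k_T=x_T+O(2)$.

By Lemma~\ref{lem:type}, $z_T$ is a power series in each $\Pi^l$. Therefore
\[
z_T(x)=z_T(y^1)=\cdots=z_T(y^k)=z_T(y^k_T,0).
\]
The formal map $u\mapsto z_T(u,0)$ has an invertible linear part. So the components of $y^k_T$ lie in $\C[[z_T]]$, and Lemma~\ref{lem:type} applies.
\end{proof}

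\begin{lemma}\label{lem:chart}
Let $\mathcal S$ be a family of unions of blocks, each the type of a Nash subsystem. Let $\Past(i)$ be the intersection of the members of $\mathcal S$ that contain $i$. Let $\Psi_i$ be the component with index $i$ of the subsystem of type $\Past(i)$ from Lemma~\ref{lem:intersect}. If no member contains $i$, put $\Past(i)=[n]$ and $\Psi_i=x_i$. Then $\Psi=(\Psi_1,\ldots,\Psi_n)$ is a local Nash diffeomorphism, and $\Psi_I$ is a subsystem of type $I$ for every intersection $I$ of members of $\mathcal S$.
\end{lemma}

\begin{proof}
We have $\Psi=x+O(2)$. If $i\in I$, then $\Past(i)\subset I$ and hence $\Psi_i\in\C[[z_I]]$. Apply Lemma~\ref{lem:type}.
\end{proof}

\begin{theorem}\label{thm:intrinsic}
Under Assumption~\ref{ass:1} there is a local Nash diffeomorphism $\Psi$ such that the Nash subsystems of $f$ are, up to equivalence, exactly the maps $\Psi_I$ with $I$ ancestral in the sparsity graph of $\Psi_*f$. The least width of a Nash decomposition is $\omega(G_{\Psi_*f})$.
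\end{theorem}

\begin{proof}
Take $\K=\R$ and apply Lemma~\ref{lem:chart} to the family of all types of Nash subsystems. A Nash subsystem of type $I$ is equivalent to $\Psi_I$, and $\Psi_I$ is a subsystem if and only if $I$ is ancestral for $\Psi_*f$. A decomposition thus corresponds to a cover of $[n]$ by ancestral sets. The pasts form such a cover, and each past lies in a member of any other one.
\end{proof}

In this chart the past of $i$ is the smallest Nash type that contains $i$. So the transitive closure of $G_{\Psi_*f}$, with nodes labelled by the eigenvalues, is unchanged by Nash changes of coordinates. We call it the \emph{intrinsic sparsity graph} of $f$.

\section{Computation of the decomposition}

Fix $D\geq1$. We need one more condition on the eigenvalues.

\begin{assumption}\label{ass:2}
The numbers $\alpha\cdot\lambda$ with $\alpha\in\N^n$ and $|\alpha|\le r:=2nD+d$ are pairwise distinct.
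\end{assumption}

Both assumptions hold if the eigenvalues are linearly independent over $\Q$, and hence for almost every $A$. Among Hurwitz matrices they hold on an open and dense set, so they also allow rational data. The series $z_j$ appear only in the proofs and are never computed.

\subsection{A linear description of the fibres}

Let $W$ be the space of one-forms with coefficients in $\K[x]_{2D}$. Put
\[
N=\dim W,\qquad M=nN,\qquad \delta=2D+Md.
\]

\begin{definition}
For a union of blocks $S$, let $W_S$ be the set of $\sigma\in W$ that are $\C[[x]]$-linear combinations of $dz_i$, $i\in S$. We call $S$ \emph{Pfaffian} if $W_S$ contains forms $\sigma_i$ with $\sigma_i(0)=dx_i$ for all $i\in S$.
\end{definition}

If $S$ is Pfaffian, the $\sigma_i$ generate the same $\C[[x]]$-module as $dz_S$. Cramer's rule then gives polynomial vector fields $\eta_j$, $j\notin S$, of degree at most $2nD$ that are annihilated by this module and have the form
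\begin{equation}\label{eq:eta}
\eta_j=\det\big(\sigma_i(e_k)\big)_{i,k\in S}\;e_j+(\text{components in }S),\qquad \eta_j(0)=e_j .
\end{equation}

For $k\in\N$ and a point $x$, define a linear functional on $W\otimes\K^n$ by
\[
R_k(x)(\sigma\otimes v):=(L^k\sigma)_x(v).
\]
It is a row of $M$ polynomials in $x$, of degree at most $\delta$ if $k<M$. For $a\in\K^n$ consider the equations
\begin{equation}\label{eq:relations}
R_k(sa)\,\tau(s)=0,\qquad k=0,\ldots,M-1,
\end{equation}
where the unknown $\tau$ is a polynomial in one variable $s$ with coefficients in $W\otimes\K^n$. Put
\begin{gather*}
Z:=\{\tau(0):\tau\text{ solves }\eqref{eq:relations}\},\\
K_j:=\{\sigma\in W:\sigma\otimes e_j\in Z\},\qquad K(S):=\bigcap_{j\notin S}K_j ,
\end{gather*}
with $K([n])=W$. The next proposition is the key step. It says that the $n$ spaces $K_j$ encode all Pfaffian sets at once.

\begin{proposition}\label{prop:key}
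Under Assumptions~\ref{ass:1} and~\ref{ass:2} there is a nonzero complex polynomial $\Delta$ of degree at most $M\delta+n$ such that the following holds whenever $\Delta(a)\neq0$. A union of blocks $S$ is Pfaffian if and only if $K(S)$ contains forms $\sigma_i$ with $\sigma_i(0)=dx_i$ for all $i\in S$. In that case $K(S)=W_S$.
\end{proposition}

The proof uses the following standard Wronskian argument.

\begin{lemma}\label{lem:wronski}
Let $F$ be a field with a derivation $\partial$, and let $\mathcal D:F^M\to F^M$ be additive with $\mathcal D(c\rho)=(\partial c)\rho+c\,\mathcal D\rho$. For every $\rho\in F^M$ there is $\mu\le M$ such that $\rho,\ldots,\mathcal D^{\mu-1}\rho$ is a basis of the span of all $\mathcal D^k\rho$.
\end{lemma}

\begin{proof}
Let $\mu$ be the first index for which $\mathcal D^\mu\rho$ lies in the span of its predecessors. That span is stable under $\mathcal D$.
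\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
\emph{Step 1: the equations hold for all $k$.} View $R_k$ as the $N\times n$ matrix whose rows are the forms $L^k\sigma$, with $\sigma$ running through a basis of $W$. Then $R_{k+1}=(f\cdot\nabla)R_k+R_kf'$, so Lemma~\ref{lem:wronski} applies over $\K(x)$. Let $\Delta_0$ be a nonzero maximal minor of the resulting basis $R_0,\ldots,R_{\mu-1}$. By Cramer's rule, each $\Delta_0R_k$ is a $\K[x]$-linear combination of this basis. Put $\Delta=\Delta_0\ell_1\cdots\ell_n$. If $\Delta(a)\ne0$, then $\Delta_0(sa)$ is a nonzero polynomial in $s$. Hence each solution of \eqref{eq:relations} satisfies $R_k(sa)\tau(s)=0$ for all $k\in\N$.

\emph{Step 2: if $S$ is Pfaffian, then $W_S\subset K(S)$.} Let $\sigma\in W_S$ and $j\notin S$. The module generated by $dz_S$ is stable under $L$, so $(L^k\sigma)(\eta_j)=0$ for all $k$. Thus $\tau(s)=\sigma\otimes\eta_j(sa)$ solves \eqref{eq:relations}, and $\tau(0)=\sigma\otimes e_j$.

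\emph{Step 3: if $\sigma\in K(S)$ and $j\notin S$, the coefficient of $dz_j$ in $\sigma$ lies in $\mm^r$.} Here $S$ is any union of blocks. Expand formal one-forms as
\[
\vartheta=\sum_{i}\sum_{\alpha:\,\alpha_i\ge1}\vartheta_{\alpha,i}\,z^{\alpha-e_i}\,dz_i .
\]
The operator $L$ multiplies the term with index $(\alpha,i)$ by $\alpha\cdot\lambda$. Let $\xi_i$ be the formal vector field $\partial/\partial z_i$. The vector $\xi_j(0)$ is a complex combination of the $e_i$ with $i\notin S$. So \eqref{eq:relations} has a complex solution with $\tau(0)=\sigma\otimes\xi_j(0)$. The vectors $\xi_i(sa)$ form a basis of $\C[[s]]^n$, and we can write
\[
\tau(s)=\sum_i\vartheta^i(s)\otimes\xi_i(sa),\qquad \vartheta^j(0)=\sigma,\qquad\vartheta^i(0)=0\ \ (i\ne j),
\]
where the $\vartheta^i$ are power series in $s$ with coefficients in $W\otimes\C$. By Step 1,
\begin{equation}\label{eq:vandermonde}
\sum_\alpha(\alpha\cdot\lambda)^kc_\alpha(s)=0\quad(k\in\N),\qquad
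c_\alpha(s):=\sum_{i:\,\alpha_i\geq1}\vartheta^i_{\alpha,i}(s)\,z(sa)^{\alpha-e_i}.
\end{equation}
The series $c_\alpha$ is divisible by $s^{|\alpha|-1}$. Modulo $s^r$, only the terms with $|\alpha|\le r$ remain in \eqref{eq:vandermonde}. By Assumption~\ref{ass:2} they form a Vandermonde system with distinct nodes. Hence $c_\alpha\equiv0$ modulo $s^r$ for $|\alpha|\le r$. If $\alpha_j\geq1$, the coefficient of $s^{|\alpha|-1}$ in $c_\alpha$ is $\sigma_{\alpha,j}\,\ell(a)^{\alpha-e_j}$. No $\ell_i(a)$ vanishes, so $\sigma_{\alpha,j}=0$ for $|\alpha|\le r$. This is the claim.

\emph{Step 4: from order $r$ to an identity.} The proposition is trivial for $S=[n]$, so let $|S|<n$. Suppose that $\sigma_i\in K(S)$ and $\sigma_i(0)=dx_i$ for $i\in S$. Let $\sigma$ belong to $K(S)$ or to $LK(S)$. The property in Step 3 is preserved by $L$. Therefore the coefficients of
\[
\sigma\wedge\bigwedge_{i\in S}\sigma_i
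\]
lie in $\mm^r$. They are polynomials of degree at most $2nD+d-1<r$, so they vanish. Since the $\sigma_i(0)$ are independent, the $\C[[x]]$-module generated by the $\sigma_i$ contains $K(S)$ and is stable under $L$.

This module has a basis of the form $\beta_i=dz_i+\sum_{j\notin S}h_{ij}\,dz_j$, $i\in S$. Comparing the coefficients of $dz_S$ gives $L\beta_i=\lambda_i\beta_i$, which means $L(z_jh_{ij})=\lambda_iz_jh_{ij}$. By \eqref{eq:unique}, $h_{ij}=0$. Hence $K(S)\subset W_S$ and $S$ is Pfaffian. Together with Step 2 this proves the proposition.
\end{proof}

\subsection{Testing whether the fibres are algebraic}

Let $S$ be Pfaffian. The forms $\sigma_i$ generate the same formal module as $dz_S$, so they satisfy the Frobenius condition. Thus there is an analytic submersion $\Pi$ with $\Pi(0)=0$ whose differentials generate this module as well. Its components lie in $\C[[z_S]]$, so it is a subsystem of type $S$.

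\begin{definition}
For Pfaffian $S$, let $J_S$ be the space of all $F\in\K[x,y]$, of degree at most $D$ in $x$ and in $y$, that vanish on the germ $\{(x,y):\Pi(x)=\Pi(y)\}$. We call $S$ a \emph{$D$-type} if $J_S$ contains polynomials $F_i=y_i-x_i+O(2)$ for all $i\in S$.
\end{definition}

\begin{lemma}\label{lem:fibres}
\begin{enumerate}
\item The type of a rational subsystem of degree $D$ is a $D$-type.
\item A $D$-type is the type of a Nash subsystem. Near the origin, the equations $F_i(x,y)=0$, $i\in S$, are equivalent to $\Pi(x)=\Pi(y)$.
\item Let $S$ be Pfaffian, let $\nu=\dim\K[x]_D$, and let $\eta_c=\sum_{j\notin S}c_j\eta_j$ act as a derivation in $y$. A polynomial $F$ of degree at most $D$ in $x$ and in $y$ lies in $J_S$ if and only if
\begin{equation}\label{eq:J}
(\eta_c^kF)(x,x)=0\quad\text{identically in }(x,c),\qquad k=0,\ldots,\nu-1 .
\end{equation}
\end{enumerate}
\end{lemma}

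\begin{proof}
1. For each component $p/q$ we have $q\,dp-p\,dq\in W_S$ and $p(y)q(x)-p(x)q(y)\in J_S$. Their lowest order terms are $dp(0)$ and $p'(0)(y-x)$. Linear combinations give the required $\sigma_i$ and $F_i$.

2. The two sets of equations define manifolds of the same dimension, and one contains the other. So the germs agree. Define the Nash map $u(x)\in\R^S$ by $F_i(x,(u,0))=0$, $i\in S$. Then $\Pi(x)=\Pi(u(x),0)$, and $u\mapsto\Pi(u,0)$ is a local diffeomorphism. Hence $u$ is a subsystem equivalent to $\Pi$.

3. The fibre of $\Pi$ through a point $x$ near the origin is a graph over the coordinates outside $S$. By \eqref{eq:eta}, the orbit of $\eta_c$ through $x$ is the part of this graph over a line with direction $c$. These orbits fill the fibre near $x$. By analyticity, $F\in J_S$ if and only if the identity in \eqref{eq:J} holds for all $k\in\N$. Now $(\eta_c^kF)(x,x)$ is the product of the row $\eta_c^k\big((x^\alpha)_{|\alpha|\le D}\big)$ with the coefficient vector of $F(x,\cdot)$. By Lemma~\ref{lem:wronski} over $\K(x,c)$, the rows with $k<\nu$ span all the others.
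\end{proof}

\subsection{The algorithm}

Random points below have independent uniform entries in $\{1,\ldots,H\}$.

\begin{Algorithm}\label{alg:main}
Input: A vector field $f$ with $A$ in block diagonal form, and a degree $D$.
\begin{enumerate}
\item[1.] Choose a random point $a$. Compute the system \eqref{eq:relations}, the space $Z$ and the spaces $K_1,\ldots,K_n$.
\item[2.] For each block $b$, start from $S=[n]\setminus b$ and repeat the following.
\begin{enumerate}
\item If, for some $i\in S$, no form in $K(S)$ has the value $dx_i$ at the origin, remove the block of $i$ from $S$ and return to (a).
\item Compute $J_S$ by imposing \eqref{eq:J} at $\nu^2$ random points. If, for some $i\in S$, it has no element $y_i-x_i+O(2)$, remove the block of $i$ from $S$ and return to (a).
\item Stop, and store $S_b:=S$ and the polynomials $F_i$, $i\in S_b$.
\end{enumerate}
\item[3.] Define $\Past(i)$ and $\Psi_i$ by Lemma~\ref{lem:chart} for the family of all $S_b$. In the first line of \eqref{eq:chain}, use the stored equations $F_i(y^{l-1},y^l)=0$.
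\end{enumerate}
Output: The spaces $K_j$, the sets $\Past(i)$ and the chart $\Psi$.
\end{Algorithm}

Each $\Psi_i$ is thus specified by a square system of at most $n^2$ polynomial equations of degree at most $2D$, whose Jacobian is invertible at the origin.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold and let $0<\varepsilon<1$. For a suitable $H$, polynomial in $N$, $d$ and $1/\varepsilon$, the output of Algorithm~\ref{alg:main} has the following properties with probability at least $1-\varepsilon$.
\begin{enumerate}
\item Let $S$ be a union of blocks. Polynomials $p_i=x_i+O(2)$ in $\K[x]_D$, $i\in S$, form a subsystem if and only if $dp_i\in K(S)$ for all $i\in S$. Up to normalization, this describes all polynomial subsystems of degree $D$.
\item The map $\Psi$ is a local Nash diffeomorphism. Every rational subsystem of degree $D$ is equivalent to $\Psi_I$ for a set $I$ that is ancestral for $\Psi_*f$.
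\item The maps $\Psi_{\Past(i)}$, $i\in[n]$, form a decomposition. Its width is at most the width of every decomposition into rational subsystems of degree $D$.
\end{enumerate}
The number of arithmetic operations and zero tests in $\K$ is polynomial in $\binom{n+2D}{n}$ and $\binom{n+d}{n}$. For $\K=\Q$, the number of bit operations, including those for the block diagonalization of $A$, is polynomial in these two numbers, the bit size of $f$ and $\log(1/\varepsilon)$.
\end{theorem}

\begin{proof}
\emph{Probability.} A nonzero polynomial of degree $e$ vanishes at a random point with probability at most $e/H$ \cite{Schwartz}. So $\Delta(a)=0$ has probability at most $(M\delta+n)/H$.

The polynomials in \eqref{eq:J} have degree at most $e=2D+\nu(2nD+1)$, and $F$ ranges over a space of dimension $\nu^2$. As long as the solution space of the conditions imposed so far is larger than $J_S$, the next point lowers its dimension with probability at least $1-e/H$. Hence one computation of $J_S$ fails with probability at most $\nu^2e/H$, and there are at most $n^2$ of them. We take $H\geq(M\delta+n+n^2\nu^2e)/\varepsilon$ and assume that no failure occurs.

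\emph{Correctness.} If the $p_i$ form a subsystem, then $dp_i\in W_S$ and $S$ is Pfaffian, so $dp_i\in K(S)$ by Proposition~\ref{prop:key}. Conversely, if $dp_i\in K(S)$ for all $i\in S$, the proposition gives $dp_i\in W_S$. Then $p_i\in\C[[z_S]]$, and Lemma~\ref{lem:type} proves statement 1.

Whenever step 2(b) is reached, $S$ is Pfaffian, and the final set $S_b$ is a $D$-type. Let $T$ be any $D$-type disjoint from $b$. While $T\subset S$, we have $K(T)\subset K(S)$ and, in step 2(b), $J_T\subset J_S$. So no block of $T$ is ever removed, and $T\subset S_b$. As $S_b\cap b=\emptyset$, every $D$-type satisfies
\begin{equation}\label{eq:meet}
T=\bigcap_{b\,\cap\, T=\emptyset}S_b .
\end{equation}
Lemmas~\ref{lem:chart} and~\ref{lem:fibres} now give statement 2 and show that the $\Psi_{\Past(i)}$ form a decomposition. In a rational decomposition of degree $D$, each $i$ lies in the type $T$ of some member, and $\Past(i)\subset T$ by \eqref{eq:meet}. This proves statement 3.

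\emph{Cost.} The rows of \eqref{eq:relations} are read off from
\[
\sum_kR_k(sa)\frac{t^k}{k!}=R_0(\varphi_t(sa))\,\varphi_t'(sa).
\]
They are obtained by $M$ Picard iterations for the system and its variational equation, computed modulo $t^M$ and $s^{\delta+1}$. In the same way, the conditions \eqref{eq:J} at a point are obtained from the power series solution of $\dot y=\eta_c(y)$ modulo $t^\nu$. Here $\eta_c$ is evaluated by a division-free determinant algorithm and is never expanded.

To compute $Z$ it suffices to consider solutions $\tau$ of degree at most $M\delta$. Indeed, Cramer's rule gives a basis of the solutions over $\K(s)$ that consists of such polynomials. Suppose that a nontrivial $\K$-linear combination of them vanishes at $s=0$. Divide it by $s$ and let it replace a vector of largest degree that occurs in it. The sum of the degrees drops, so we end with a basis whose values at $0$ are independent. The coordinates of any polynomial solution in this basis have no pole at $0$, and hence these values span $Z$. All remaining steps are linear algebra of polynomial size.

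For $\K=\Q$, the characteristic polynomial can be factored in polynomial time \cite{LLL}. Each pass through step 2 starts from the same spaces $K_j$, so bit sizes do not accumulate. After clearing denominators, the entries of our linear systems are iterated Lie derivatives of integer data along integer vector fields. One differentiation multiplies the sum of the absolute values of the coefficients by at most the corresponding sum for the vector field, times a polynomial in $n$ and the degrees. The entries therefore have polynomially many digits, and the power series can be computed modulo an integer of polynomial length coprime to $M!$.
\end{proof}

\begin{remark}[Existence of a polynomial reduction]
Run the loop in step 2 with the single test of whether $K(S)$ contains some $dp$ with $p=x_i+O(2)$ in $\K[x]_D$. By the same argument, it returns the largest type of a polynomial subsystem of degree $D$ that avoids $b$. So one can decide in polynomial time whether such a subsystem of dimension $0<m<n$ exists, and find one.
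\end{remark}

\begin{remark}[Constraints]
Let $h\in\K[x]_D$ define a state constraint $h\geq0$, and let $T$ be the intersection of the $S_b$ with $dh\in K(S_b)$. Then $h\in\C[[z_T]]$, so $h$ is a function of the subsystem $\Psi_T$. By \eqref{eq:meet}, $T$ lies in the type of every rational subsystem of degree $D$ through which $h$ factors. After adding these subsystems, statement 3 also holds for decompositions that must carry given constraints.
\end{remark}

\subsection{Limits of the result}

We now show that Theorem~\ref{thm:main} needs an assumption on the spectrum. We also show that matching the best polynomial decomposition is tractable only because the output may leave that class.

\begin{proposition}\label{prop:hard}
The following problems are NP-hard, given $f$ with rational coefficients and an integer $m$.
\begin{enumerate}
\item For quadratic $f$ with $A$ Hurwitz but possibly resonant, distinguish the case that a linear decomposition of width at most $m$ exists from the case that no analytic one does.
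\item For cubic $f$ that satisfies Assumptions~\ref{ass:1} and~\ref{ass:2} with $D=2$, decide whether a polynomial decomposition of degree $2$ and width at most $m$ exists.
\end{enumerate}
\end{proposition}

\begin{proof}
We reduce from exact cover by $3$-sets \cite{GJ}. Let $C\in\{0,1\}^{3\kappa\times\rho}$ be the incidence matrix of $\rho$ triples in a set of size $3\kappa$. The question is whether $\kappa$ of the triples cover the set.

1. We may assume that $Cc=\mathbf 1$ has a real solution. Let $\gamma^1,\gamma^2,\ldots$ be a rational basis of $\Gamma=\{(c,t\mathbf 1)\in\R^\rho\times\R^\rho: t\in\R,\ Cc=t\mathbf 1\}$, and consider
\[
\dot w=-w,\qquad \dot u_k=-2u_k+\sum_{l=1}^{2\rho}\gamma^k_lw_l^2,\qquad m=\rho+\kappa+1 .
\]
For $\gamma=\sum_k\beta_k\gamma^k$, the map $(\beta\cdot u,\,w_{\operatorname{supp}\gamma})$ is a linear subsystem. If an exact cover exists, $\Gamma$ has a rational basis that consists of one vector with $\rho+\kappa$ nonzero entries and of vectors with $t=0$. Together with the single states $w_l$, this gives width at most $m$.

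Conversely, take an analytic decomposition of width at most $m$. For each member $\Pi$ the row space of $\Pi'(0)$ is invariant under $A$. So we may assume that the linear part of each component involves only $u$ or only $w$. Some component $h$ of some member has a linear part $\beta\cdot u$ whose vector $\gamma=(c,t\mathbf 1)$ has $t\neq0$. The function $Lh+2h$ is a function of $\Pi$ without linear part. Its quadratic part at $u=0$ equals $\sum_l\gamma_lw_l^2$, because $L+2$ annihilates quadratic forms in $w$. This form therefore depends on at most $m-1$ linear forms. Hence $c$ has at most $\kappa$ nonzero entries, and its support is a cover.

2. In the variables $w_0,\ldots,w_{3\kappa},u_1,\ldots,u_\rho,v$, let $f$ be the cubic field whose linearizing coordinates are
\[
w_k,\qquad \hat u_j=u_j+\sum_{k\geq1}C_{kj}w_k^2,\qquad \hat v=v-w_0\sum_{k\ge1}w_k^2,
\]
with eigenvalues $\lambda_i=-1-(r+1)^{-i}$. These are distinct and lie in $(-2,-1)$, which gives Assumption~\ref{ass:1}. Expansion in base $r+1$ gives Assumption~\ref{ass:2}. Put $m=\kappa+2$.

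Each $w_k$ and each $\hat u_j$ is a subsystem. If $c$ is the indicator of an exact cover, then $\hat v+w_0\sum_jc_j\hat u_j=v+w_0\sum_jc_ju_j$ is quadratic. Together with $w_0$ and the $\hat u_j$ with $c_j=1$, it forms a subsystem of dimension $m$.

Conversely, let $p=v+O(2)$ be a component of a normalized quadratic subsystem of type $S$, and let $c_j$ be the coefficient of $w_0u_j$ in $p$. In the linearizing coordinates, $w_0\hat u_j$ has coefficient $c_j$ and $w_0w_k^2$ has coefficient $1-(Cc)_k$. So $S$ contains $\hat v$ and $w_0$, and for each $k\geq1$ it contains $w_k$ or some $\hat u_j$ with $C_{kj}=1$. If $|S|\le m$, this forces an exact cover.
\end{proof}

Definition~\ref{def:sub} excludes factor maps that lose rank at the equilibrium, such as the squared amplitude $x_1^2+x_2^2$ of a rotationally symmetric oscillator. Those of bounded dimension can be found from the Taylor expansion.

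\begin{proposition}\label{prop:singular}
Let the eigenvalues be linearly independent over $\Q$, and let $p_1,\ldots,p_m\in\R[x]_D$ be algebraically independent. The following are equivalent.
\begin{enumerate}
\item Each $Lp_k$ is locally a function of $p=(p_1,\ldots,p_m)$ wherever $p'$ has rank $m$.
\item There are $\alpha^1,\ldots,\alpha^m\in\N^n$ with $\sum_k|\alpha^k|\le mD$ whose span contains every exponent $\alpha$ with $|\alpha|\le(m+1)D+d$ that occurs in the expansion of $p$ in $z$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. For fixed $m$, $D$ and $d$, the second condition is a list of polynomially many linear systems of polynomial size.

\section{Generic networks and decomposition of the ROA, MPI set and GA}\label{sec:generic}

Let $G$ be a directed graph on $[n]$. Let $\Pc_{G,d}$ be the space of vector fields of degree at most $d$ in which $f_j$ depends only on $x_j$ and on those $x_i$ for which $(i,j)$ is an edge. Let $\Pc^0_{G,d}$ be the subspace with $f(0)=0$. An element of either space is called \emph{generic} if its free coefficients are algebraically independent over $\Q$. Almost every element is generic.

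\begin{theorem}\label{thm:generic}
\begin{enumerate}
\item Let $d\geq2$ and let $f$ be generic in $\Pc^0_{G,d}$. Then the eigenvalues of $A$ are linearly independent over $\Q$, and every Nash subsystem is equivalent to $x\mapsto x_I$ for an ancestral set $I$. So the intrinsic sparsity graph is isomorphic to the transitive closure of $G$.
\item Let $d\geq3$ and let $f$ be generic in $\Pc_{G,d}$ or in $\Pc^0_{G,d}$. Let $h$ be a Nash function on any connected open subset of $\R^n$, and let $I$ be the union of the pasts of the states on which $h$ depends. Then at almost every point the differentials of $h,Lh,L^2h,\ldots$ span the same space as $dx_i$, $i\in I$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. Statement 2 can fail for $d=2$. For two uncoupled equations $\dot x_k=\lambda_kx_k(1-x_k)$, the product of the functions $x_k/(1-x_k)$ evolves on its own.

The first consequence is that for generic networks the decomposition of \cite{SK} cannot be improved by algebraic coordinates, even after lifting to a higher dimension.

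\begin{corollary}
Let $f$ be as in Theorem~\ref{thm:generic}(2). Let $\Phi$ be a Nash immersion of a nonempty open subset of $\R^n$ into $\R^{n'}$, and let $g$ be a smooth vector field on $\R^{n'}$ with $L\Phi=g\circ\Phi$. Then $\omega(G_g)\geq\omega(G)$.
\end{corollary}

\begin{proof}
Restrict $\Phi$ to a ball. Some component $\Phi_k$ depends on a state with the largest past in $G$. The differentials of its Lie derivatives have rank at least $\omega(G)$ almost everywhere. These derivatives are smooth functions of the components of $\Phi$ in the past of $k$ in $G_g$.
\end{proof}

The second consequence is that for hidden networks the output of Algorithm~\ref{alg:main} is global and polynomial. We take $\K=\R$. For a set $S$, let $B_S$ be a map whose components form a basis of $\{p\in\R[x]_D:p(0)=0,\ dp\in K(S)\}$.

\begin{corollary}\label{cor:hidden}
Suppose that $g=\Phi_*f$ is generic in $\Pc^0_{G,e}$, where $e\ge2$, the graph $G$ is unknown, and $\Phi$ is an unknown polynomial automorphism of $\R^n$ of degree at most $D$ with $\Phi(0)=0$. With probability at least $1-\varepsilon$ the following hold for the output of Algorithm~\ref{alg:main}.
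\begin{enumerate}
\item The distinct sets $\Past(i)$ correspond bijectively to the pasts of $G$. The correspondence preserves sizes and inclusions.
\item If $S=\Past(i)$ corresponds to $I$, then $B_S=\iota\circ\Phi_I$ on all of $\R^n$, for a polynomial embedding $\iota$ with a linear left inverse. Thus $B_S$ maps $f$ to a polynomial vector field on a smooth variety $Y_S$ of dimension $|I|\le\omega(G)$.
\item Let $S$ run through the maximal sets among the $\Past(i)$. Suppose that the constraint set and, for the ROA, the target set have the form $\bigcap_SB_S^{-1}(X_S)$ with compact $X_S\subset Y_S$. Then each of the ROA, MPI set and GA equals $\bigcap_SB_S^{-1}(E_S)$, where $E_S$ is the corresponding set for the system on $Y_S$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:generic}(1), $f$ satisfies both assumptions, and its Nash subsystems are, up to equivalence, the $\Phi_I$ with $I$ ancestral. These are polynomial of degree $D$, so their types are exactly the $D$-types. Taking the type is therefore an isomorphism from the lattice of ancestral sets to the lattice of $D$-types, and it preserves sizes. The pasts, and by \eqref{eq:meet} the sets $\Past(i)$, are the nonempty members that are not unions of smaller members. This proves statement 1.

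A polynomial $p$ is locally a function of $\Phi_I$ if and only if the polynomial $p\circ\Phi^{-1}$ involves only the variables in $I$. So the components of $B_S$ lie in $\R[\Phi_I]$, and their span contains the components of $\Phi_I$. This proves statement 2.

By \cite[Theorem 2]{SK}, the formula in statement 3 holds for coordinate projections onto ancestral sets that cover $[n]$. Apply this to $g$ and transport it by $\Phi$ and the embeddings $\iota$.
\end{proof}

The polynomials of degree at most $k$ on $Y_S$ form a space of dimension $O(k^{|I|})$. Sum-of-squares programs on these subsystems therefore grow with exponent $\omega(G)$, as they do when the network is visible.

\section{Examples}\label{sec:examples}

In both examples the $\lambda_k$ are real and satisfy Assumptions~\ref{ass:1} and~\ref{ass:2}.

\subsection{A hidden cherry structure}

Put $u=x_1+x_2^2+\cdots+x_n^2$ and
\[
\dot x_1=\lambda_1u-2\sum_{k\geq2}(\lambda_k+u)x_k^2,\qquad \dot x_k=(\lambda_k+u)x_k\quad(k\geq2).
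\]
The sparsity graph is complete, so $\omega=n$. A normalized linear subsystem is a coordinate projection, so linear lumping finds no reduction either.

We have $z_1=u$ and $z_k=x_ke^{-u/\lambda_1}$. Every set $S$ that contains $1$ is the type of the quadratic subsystem $(u,x_{S\setminus\{1\}})$. If $k\in S$ and $1\notin S$, a typical fibre of $z_S$ projects to an arc $x_k=ce^{u/\lambda_1}$, so $S$ is not a Nash type. For $D=2$ the algorithm therefore finds $S_{\{1\}}=\emptyset$ and $S_{\{k\}}=[n]\setminus\{k\}$ for $k\geq2$. It returns $\Past(1)=\{1\}$ and $\Past(k)=\{1,k\}$. This is the cherry structure of \cite{SK}, and its width $2$ is optimal among Nash decompositions.

\subsection{Rational subsystems}

The Lotka--Volterra system $\dot x_k=x_k(\lambda_k+x_1+\cdots+x_n)$ also has a complete sparsity graph. The polynomial $q=1+\sum_lx_l/\lambda_l$ satisfies $Lq=(x_1+\cdots+x_n)q$, so $z_k=x_k/q$. Every singleton is the type of a rational subsystem of degree one, and for $D=1$ the algorithm returns a decomposition of width $1$.

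\section{Conclusion}

Near a non-resonant equilibrium, the algebraic subsystems of a polynomial system are described by a graph that does not depend on the coordinates. The subsystems of bounded degree can be found by linear algebra of polynomial size, even when there are exponentially many of them. For generic networks the intrinsic graph agrees with the transitive closure of the visible one, and it can be recovered after a polynomial change of coordinates.

Several questions remain. Networks of identical units are often resonant. By Proposition~\ref{prop:hard} they cannot all be handled efficiently unless NP-hard problems can, but bounded eigenvalue multiplicities may be tractable. We have no bound on the degree at which all Nash subsystems would be found, and we do not know whether Proposition~\ref{prop:singular} has a version that is polynomial in $m$. Finally, the algorithm uses exact arithmetic and has not been tested numerically. A stable variant for approximate subsystems would be needed for measured data.

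\appendix
\section{Appendix}

We allow complex coefficients. Let $f(0)=0$ and let the eigenvalues be linearly independent over $\Q$. Write $x_k=X_k(z)\in\C[[z]]$.

Let $\Hc$ be the field of Hahn series $\sum_{\alpha\in\Q^n}h_\alpha z^\alpha$ whose support is well ordered in the lexicographic order. It contains $\C[[z]]$ and is algebraically closed \cite{MacLane}. The derivations $\theta_j=z_j\partial/\partial z_j$ act on it term by term. Put $\theta_c=\sum_jc_j\theta_j$. Then $L=\theta_\lambda$ has kernel $\C$.

For a subspace $U\subset\Q^n$, let $\Hc_U$ be the subfield of series supported in $U$. Call $U$ \emph{admissible} if $\Hc_U(X)$ has transcendence degree at most $n-\dim U$ over $\Hc_U$. Let $\mathcal F$ be the algebraic closure of $\C(X)$ in $\Hc$. An \emph{invariant field} is an algebraically closed field $E$ with $\C\subset E\subset\mathcal F$ and $LE\subset E$.

\begin{lemma}\label{lem:hahn}
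Let $E$ be an invariant field, and let $U$ be the span of the supports of its elements. Then $\dim U=\operatorname{trdeg}_\C E$, $E=\mathcal F\cap\Hc_U$, and $U$ is admissible.
\end{lemma}

\begin{proof}
Let $\mathcal W\subset\Hc^n$ be the span of the vectors $\theta h=(\theta_1h,\ldots,\theta_nh)$, $h\in E$. The matrix $(\theta_jX_k)$ is invertible. By the chain rule and the Jacobian criterion, $\dim\mathcal W=\operatorname{trdeg}_\C E$.

The space $\mathcal W$ is stable under the entrywise action of $L$. If $w$ belongs to its reduced echelon basis, then $Lw\in\mathcal W$ vanishes in all pivot positions. So $Lw=0$ and $w\in\C^n$. A vector $c\in\C^n$ annihilates $\mathcal W$ if and only if $\theta_cE=0$, that is, if and only if $c$ annihilates $U$. Hence $\mathcal W=U\otimes\Hc$, which gives the first claim.

If $h\in\mathcal F\cap\Hc_U$, then $\theta h\in\mathcal W$, so $h$ is algebraic over $E$ and lies in $E$. Finally, $X$ has transcendence degree $n-\dim U$ over $E\subset\Hc_U$.
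\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:singular}]
The first condition says that $dp_1\wedge\cdots\wedge dp_m\wedge dLp_k=0$ for all $k$. If it holds, the algebraic closure of $\C(p)$ is an invariant field. By Lemma~\ref{lem:hahn}, the supports of the $p_k$ lie in a space of dimension $m$. The nonzero form $dp_1\wedge\cdots\wedge dp_m$ has degree at most $m(D-1)$. Its expansion therefore contains a nonzero term $dz^{\alpha^1}\wedge\cdots\wedge dz^{\alpha^m}$ with $\alpha^k$ in the support of $p_k$ and $\sum_k|\alpha^k|\le mD$. These exponents are independent, so they span that space.

Conversely, the differentials of $m+1$ series supported in a space of dimension at most $m$ are dependent. So under the second condition, $dp_1\wedge\cdots\wedge dp_m\wedge dLp_k$ vanishes to order $(m+1)D+d$. This exceeds its degree.
\end{proof}

\begin{lemma}\label{lem:count}
Let $f$ be a generic complex element of $\Pc^0_{G,d}$ with $d\geq2$. Its eigenvalues are linearly independent over $\Q$, and the number of admissible coordinate subspaces $\Q^S$ is at most the number of ancestral sets of $G$. If $d\geq3$, no other subspace is admissible.
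\end{lemma}

\begin{proof}
\emph{Step 1: one generic field suffices.} For $h\in\C[[z]]$ and a coset $\gamma\in\Q^n/U$, let $h_\gamma$ be the part of $h$ supported in $\gamma$. A linear relation over $\Hc_U$ holds if and only if it holds in each coset, and $h_\gamma$ is a monomial times an element of $\Hc_U$. So series $h^1,\ldots,h^k$ are linearly independent over $\Hc_U$ if and only if the matrix $(h^i_\gamma)$ has a nonzero $k\times k$ minor.

Thus $U$ is not admissible if and only if there are $n-\dim U+1$ of the $X_k$ such that every finite set of monomials in them has a nonzero minor of this kind. This condition is unchanged by rescaling the $z_j$ and by automorphisms of $\C$, and renumbering the $z_j$ only permutes the subspaces. Any two generic fields are conjugate under an automorphism of $\C$. It is therefore enough to prove the lemma for one of them.

\emph{Step 2: one example for each $U$ suffices.} Let $\mathcal U$ be the connected open set of complex $f\in\Pc^0_{G,d}$ for which $A$ lies in a small ball around $\operatorname{diag}(1,\ldots,n)$. On $\mathcal U$ the $\lambda_j$ and $\ell_j$ can be chosen holomorphic, with $\ell_j=x_j$ when $A$ is diagonal. The subset $\mathcal U'$ on which the eigenvalues are independent over $\Q$ has full measure.

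Each Taylor coefficient of $X$ is a holomorphic function on $\mathcal U$ divided by a product of factors $\alpha\cdot\lambda-\lambda_j$, $|\alpha|\geq2$, and these do not vanish on $\mathcal U'$. Suppose that $U$ is not admissible for one $f^*\in\mathcal U'$. The countably many minors that witness this are then nonzero for almost every $f\in\mathcal U$. There are countably many subspaces, and almost every $f$ is generic. So it remains to find such an $f^*$ for each $U$ that we want to exclude. Fix numbers $\lambda_k$ close to $k$ and independent over $\Q$.

\emph{Step 3: $U=\Q^S$ with $S$ not ancestral.} There is an edge $(i,j)$ with $j\in S$ and $i\notin S$. Take $f^*_j=(\lambda_j+\lambda_ix_i)x_j$ and $f_k^*=\lambda_kx_k$ for $k\neq j$. Then $X_j=z_je^{z_i}$, and $X_k=z_k$ for $k\ne j$. The field $\Hc_U(X)$ contains $e^{z_i}$ and all $z_k$ with $k\notin S$. These $n-|S|+1$ series are algebraically independent over $\C$. Distinct monomials in the $z_k$, $k\notin S$, lie in distinct cosets, so the series stay independent over $\Hc_U$. Hence $U$ is not admissible.

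\emph{Step 4: the other subspaces, for $d\geq3$.} Take $f_k^*=\lambda_kx_k(1-x_k)(1-\beta_kx_k)$, where $1$ and the numbers $b_k=\beta_k/(1-\beta_k)$ are linearly independent over $\Q$. Then
\[
\theta_cX_k=c_kX_k(1-X_k)(1-\beta_kX_k).
\]
Let $U$ be admissible. The $\theta_c$ with $c\perp U$ give $n-\dim U$ independent derivations of $\Hc_U(X)$ over $\Hc_U$, so they span all such derivations. For $u\in U\cap\mathbb Z^n$ consider the K\"ahler differential over $\Hc_U$
\[
\sum_k\frac{u_k\,dX_k}{X_k(1-X_k)(1-\beta_kX_k)}
=d\log\prod_k\Big(\frac{X_k}{1-X_k}\Big)^{u_k}+\sum_kb_k\,d\log\Big(\frac{1-\beta_kX_k}{1-X_k}\Big)^{u_k}.
\]
Its value on $\theta_c$ is $u\cdot c=0$, so it vanishes.

We use the following result of Rosenlicht \cite[Proposition 4]{Rosenlicht}. Let $F\subset F'$ be fields of characteristic zero, let $a_i\in F$ be linearly independent over $\Q$, and let $v_i\in F'$ be nonzero. If $\sum_ia_i\,dv_i/v_i=0$ in $\Omega_{F'/F}$, then each $v_i$ is algebraic over $F$.

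It follows that $X_k$ is algebraic over $\Hc_U$ whenever $u_k\ne0$. Then $\theta_cX_k=0$, and so $c_k=0$, for all $c\perp U$. This means that $e_k\in U$. Hence $U$ is a coordinate subspace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
1. The components of a Nash subsystem of type $S$ are $|S|$ algebraically independent elements of $\mathcal F\cap\Hc_{\Q^S}$. So $\Q^S$ is admissible. The projections onto ancestral sets are pairwise inequivalent Nash subsystems and thus have distinct types. By Lemma~\ref{lem:count} there are no other Nash types.

2. We first reduce to $\Pc^0_{G,d}$. The map $(x^*,f_0)\mapsto f_0(\cdot-x^*)$ from $\C^n\times\Pc^0_{G,d}$ to $\Pc_{G,d}$ is a polynomial map over $\Q$ between spaces of equal dimension. Its differential is invertible at $x^*=0$, $f_0(x)=x$. So its image contains a nonempty Zariski open set defined over $\Q$, and hence every generic $f$. By counting transcendence degrees, any preimage of $f$ has algebraically independent coordinates. After a complex translation, we may therefore identify $\C(x)$ with $\C(X)$ for a generic element of $\Pc^0_{G,d}$.

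For each ancestral set $J$, the algebraic closure $E_J$ of $\C(x_J)$ is an invariant field. By Lemmas~\ref{lem:hahn} and~\ref{lem:count} there are no others. Embed the finite extension $\C(x)(h)$ of $\C(x)$ into $\mathcal F$. Derivations extend uniquely to algebraic extensions, so the embedding respects $L$ and the partial derivatives. The algebraic closure of $\C(h,Lh,\ldots)$ is an invariant field, and thus equals $E_J$ for some $J$. Since $h\in E_J$, we have $I\subset J$. Since $h\in E_I$ and $E_I$ is invariant, we have $J\subset I$. The Jacobian criterion now gives the claim.
\end{proof}

\end{document}
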